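# Rank Multiplication: Sudden Learning Beyond the Neural Quadratic Form

Claude

*Autonomous unpublished manuscript*

## Abstract

Near zero weights, a smooth permutation-symmetric module reduces to a neural quadratic form (NQF), in which every mode grows from a seed present at initialization. We ask what the discarded Taylor terms do when the labels are small, so that these terms stay small, and the initialization is much smaller still. They build a staircase of their own. Consider nondegenerate isotropic data, arbitrarily weak label noise, and a target with one strong mode and many equal ones. The NQF predicts two drops of the loss. We prove that the module instead passes through equally long plateaus of rank $1,2,4,8,\dots$, or of rank $1,2,5,14,41,\dots$ when its neurons have the sign symmetry of a tanh network. On each plateau the neurons lie along a polynomial curve, whose degree doubles or triples at every drop. At large width we obtain all ignition times across the crossover from the NQF staircase to this one. For power-law spectra, we prove that the NQF exponent survives, while the time scale of the law stops depending on the initialization.

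## 1 Introduction

Networks trained from small weights often learn in separate steps. Ziyin, Xu, Poggio and Chuang [1] explain why the steps look alike across architectures. A module built from $d$ exchangeable neurons depends on its weights $W\in\mathbb R^{p\times d}$, to leading order, only through $M=WW^\top$. In the resulting neural quadratic form, a mode with growth rate $\gamma_j$ ignites once its initial amplitude has been amplified to order one.

The truncation adds something that the module does not have. It enlarges the permutation symmetry to the orthogonal group $O(d)$, and it makes the row space of $W$ a conserved quantity. The higher Taylor terms violate this conservation law. A physicist would suspect that they are *dangerously irrelevant* [2]: negligible in the loss, but decisive for a quantity that the leading term cannot change. We therefore ask how fast the remainder creates new directions in the row space, and what learning curve results.

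The answer is cleanest for the spectrum $\gamma_1>\gamma_2=\dots=\gamma_p$. Let $\delta$ be the relative size of the remainder, and let $\delta^\kappa$ be the initial size of the weights relative to their final size. For a wide module with a cubic remainder, we prove that mode $j\ge2$ ignites at time $\tau_j\ln(1/\delta)$, where

$$
\tau_j=\min\left\{\frac{\kappa}{\gamma_2},\ \ \frac{\kappa}{\gamma_1}+\frac{\lceil\log_2j\rceil}{\gamma_2}\right\}. \tag{1}
$$

The first entry is the NQF prediction. The second takes over at smaller initialization. It splits the $p-1$ equal modes into groups of $1,2,4,\dots$, although the spectrum does not distinguish between them.

The integers come from the neurons. After the first ignition, neuron $i$ is described by a single number $a_i$. The remainder pushes it by an amount proportional to $a_i^2$. This seed has rank one, so only one further mode can grow from it. Products of $a_i$ and $a_i^2$ then supply $a_i^3$ and $a_i^4$, and so on. The proof has to show that no term of any order creates rank faster, and that the available seeds do not cancel.

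It was already observed that rank-one weights need not remain of rank one in a tanh network [3], and the first escape of smooth networks has been analyzed rigorously [4]. To our knowledge, the later plateaus described here, with their ranks and durations, are new.

Section 2 gives the estimate that replaces the conservation law. Section 3 introduces the solvable setting. Section 4 derives the exact staircases, and Section 5 treats general spectra and scaling laws. Sections 6 and 7 discuss earlier work and limitations. All proofs are in Appendix A.

## 2 Beyond the Quadratic Form

**Notation.** The module is $f_\mu(W)=\sum_{i=1}^d\phi_\mu(w_i)$, where the neuron $w_i\in\mathbb R^p$ is column $i$ of $W$. The index $\mu=1,\dots,m$ runs over training inputs and output coordinates. Each $\phi_\mu$ is $C^\infty$, with $\phi_\mu(0)=0$ and $\nabla\phi_\mu(0)=0$. Set $q=3$ if every $\phi_\mu$ is even, and $q=2$ otherwise. Then

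$$
\phi_\mu(w)=w^\top A_\mu w+T_\mu(w)+O(|w|^{q+2}),
$$

where $A_\mu$ is the symmetric structure matrix and $T_\mu$ is a form of degree $q+1$.

We run gradient flow on $\frac14\sum_\mu(f_\mu-\rho^2y_\mu(t))^2$, with $\rho$ small. Weights are measured in units of $\rho$ and time in units of $\rho^{-2}$. Put $\delta=\rho^{q-1}$ and $L=\ln(1/\delta)$. With residuals $\Delta_\mu=y_\mu(t)-\rho^{-2}f_\mu(\rho W)$, the flow is

$$
\dot W=SW+F,\qquad S=\sum_\mu\Delta_\mu A_\mu,\qquad F_i=\frac\delta2\sum_\mu\Delta_\mu\nabla T_\mu(w_i)+O(\delta^2). \tag{2}
$$

Here column $F_i$ contains all the nonlinear terms of $\nabla\phi_\mu$. The NQF is the case $\delta=0$, where $W$ evolves by left multiplication.

**Definition 1 (Product spaces).** Given a subspace $\mathcal V_0\subset\mathbb R^d$, let $\mathcal V_n$ be the span of the entrywise products of $k$ vectors from $\mathcal V_0$, over all $1\le k\le q^n$ with $k\equiv1\pmod{q-1}$. Set $\mathcal V_{-1}=0$. Let $D_n(t)$ be the Frobenius distance from $W(t)$ to the matrices whose rows lie in $\mathcal V_n$.

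**Theorem 1 (Hierarchy of approximate conservation laws).** *Suppose that $W$ and the labels remain bounded and that $\delta\le1$. Fix $N$ and $0<b<1$, and let $\omega_n=\chi+\chi'\delta^{b(n+1)}$ with $\chi\ge0$ and $\chi'>0$. If $D_n(s)\le\omega_n$ for $-1\le n\le N$, then for these $n$ and all $t\ge s$,*

$$
D_n(t)\le\omega_n\exp\int_s^t\left(\lambda_{\max}(S)+C\delta^{1-b}\right).
$$

*The constant $C$ does not depend on $\mathcal V_0$, $\delta$, $\chi$ or $\chi'$.*

Thus weights that start in $\mathcal V_0$ need an amplification of nearly $\delta^{-(n+1)}$ to leave $\mathcal V_n$. This holds for every additive architecture and every data set. When $\mathcal V_0$ is a line, the dimension of $\mathcal V_n$ is at most

$$
r_n=1+\frac{q^n-1}{q-1}=\begin{cases}2^n,&q=2,\\ (3^n+1)/2,&q=3.\end{cases}
$$

We call $g(j)=\min\{n:r_n\ge j\}$ the *generation* of mode $j$.

## 3 Isotropic Architectures

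We show that the limit set by Theorem 1 is attained in the isotropic regime of [1, Assumption 2], normalized as follows.

**Assumption 1.** For every symmetric matrix $X$, we have $\sum_\mu\mathrm{Tr}[A_\mu X]A_\mu=X$. The target is $Y=\sum_\mu y_\mu A_\mu=\mathrm{diag}(\gamma_1,\dots,\gamma_p)$, with $\gamma_1>\gamma_2\ge\dots\ge\gamma_p>0$.

**Assumption 2.** The map $\xi\mapsto\left(\sum_\mu\xi_\mu A_\mu,\ \sum_\mu\xi_\mu T_\mu\right)$ takes $\mathbb R^m$ onto all pairs consisting of a symmetric matrix and a form of degree $q+1$.

**Tied two-layer network.** Consider $f(x)=W\psi(W^\top x)$ on a finite set $\mathcal X\subset\mathbb R^p$, with linear teacher $x\mapsto Yx$ and the loss averaged over $\mathcal X$. Let $\psi$ be smooth, with $\psi(0)=0$ and $\psi'(0)=1$. Suppose either that $\psi''(0)\ne0$, or that $\psi$ is odd with $\psi'''(0)\neq0$. The first case has $q=2$ and includes rescaled GELU and SiLU. The second has $q=3$ and includes tanh.

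**Proposition 1.** *This network satisfies both assumptions if $|\mathcal X|^{-1}\sum_xxx^\top=I$ and the monomials of degrees $1$ and $q$ are linearly independent on $\mathcal X$.*

**Initialization and noise.** From now on both assumptions hold, and $W(0)=\delta^\kappa G$ for a fixed matrix $G$ and a fixed $\kappa>0$. The labels are

$$
y_\mu(t)=y_\mu+\nu\,\xi_\mu(t),
$$

where $\xi(t)$ is uniform in the unit ball of $\mathbb R^m$ and is redrawn independently at times $0,\nu,2\nu,\dots$. An event holds *with high probability* if, for every sufficiently small fixed $\nu>0$, its probability tends to one as $\delta\to0$.

*Remark.* The noise serves to rule out cancellations, and some such device is needed. Suppose that $\nu=0$ and that $\mathcal X$ is invariant under each coordinate sign flip. The loss of the tied network is then even in each row of $W$. Row $j$ grows at rate at most $\gamma_j+O(\delta)$, and no mode is seeded by another. Noise alone does not produce the new plateaus either: when $F=0$, estimate (A6) shows that no mode ignites before its NQF time.

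## 4 Exactly Solvable Staircases

Let $z_1\ge\dots\ge z_p$ be the eigenvalues of $M$.

**Definition 2 (Ignition).** We write $\tau_j\ge\tau$ if, for every $\theta>0$, with high probability $z_j(t)\le\theta$ for all $t\le(\tau-\theta)L$. We write $\tau_j\le\tau$ if, for every $\theta>0$, with high probability $|z_j(t)-\gamma_j|\le\theta$ for all $t\in[(\tau+\theta)L,\ L/\theta]$. We write $\tau_j=\tau$ if both hold.

The excess loss is $\mathcal E=\|Y-M\|_F^2$, up to normalization and an error $O(\delta)$. It satisfies

$$
\sum_j(\gamma_j-z_j)^2\ \le\ \mathcal E\ \le\ \sum_j(\gamma_j^2-z_j^2)+C\nu, \tag{3}
$$

so the ignition of mode $j$ lowers it by $\gamma_j^2$. In these units the NQF prediction is $\tau_j=\kappa/\gamma_j$ [1, Theorem 8]. Define

$$
\kappa'=\kappa\,(1-\gamma_2/\gamma_1).
$$

When the first mode ignites, the other initial seeds have size at most about $\delta^{\kappa'}$.

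**Theorem 2 (Rank multiplication).** *Let $d\ge p$, and let the entries of the first row of $G$ have distinct nonzero absolute values. Suppose that $\gamma_j=\zeta_{g(j)}$ depends only on the generation of $j$, as it does when $\gamma_2=\dots=\gamma_p$. Then every mode with $g(j)\le\kappa'$ ignites at*

$$
\tau_j=\frac{\kappa}{\gamma_1}+\sum_{n=1}^{g(j)}\frac1{\zeta_n}.
$$

*Moreover, fix a value of $t/L$ strictly between the ignitions of generations $n$ and $n+1\le\kappa'$. With high probability, $W(t)$ is within $o(1)$ of a matrix whose rows span $\mathcal V_n$, where $\mathcal V_0=\mathbb Ra$ and $a$ is within $O(\nu)$ of the normalized first row of $G$.*

The plateaus therefore have ranks $r_0,r_1,r_2,\dots$, and their lengths do not depend on $\kappa$. On plateau $n$ we have $w_i=P(a_i)+o(1)$ for one polynomial curve $P$ of degree $q^n$. A rescaled GELU network and a tanh network have the same NQF, yet they visit different sequences of ranks.

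The staircase does not require tied weights.

**Corollary 1 (Standard two-layer network).** *In the setting of Proposition 1, train $f(x)=V\psi(U^\top x)$ with $U,V\in\mathbb R^{p\times d}$, using the prefactor $\frac12$ in the loss. Initialize both layers as $\delta^\kappa$ times fixed matrices, with $\kappa\ge1$. Draw the noise from the unit ball of the subspace on which $\sum_x\xi_xx^\top$ is symmetric. Then $U-V\to0$ for $t=O(L)$ and small $\nu$, and Theorem 2 holds for $W=(U+V)/2$.*

## 5 General Spectra and Neural Scaling Laws

For an arbitrary spectrum, $k$ learned modes provide seeds for all modes up to index $q(k-1)+2$. Accordingly, define the *parent* of mode $j\ge2$ by

$$
\pi(j)=1+\lceil(j-2)/q\rceil,
$$

which equals $\lceil j/2\rceil$ when $q=2$.

**Theorem 3.** *There is a width $d_0=d_0(Y,q)$ such that, for $d\ge d_0$, almost every $G$ and every $\kappa>0$, we have $\tau_1=\kappa/\gamma_1$ and, for $j\ge2$,*

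$$
\min\left\{\frac\kappa{\gamma_j},\ \tau_1+\frac1{\gamma_j}\right\}\ \le\ \tau_j\ \le\ \min\left\{\frac\kappa{\gamma_j},\ \tau_1+\frac1{\gamma_j}+\frac1{\gamma_{\pi(j)}}+\dots+\frac1{\gamma_2}\right\}.
$$

*The last sum runs over the $g(j)$ indices $j,\pi(j),\pi^2(j),\dots,2$.*

**Flat spectrum.** Here the whole crossover is explicit.

**Corollary 2.** *If in addition $\gamma_2=\dots=\gamma_p$, then $\tau_j=\tau_1+\min\{g(j),\kappa'\}/\gamma_2$ for every $j$.*

For $q=2$ this is Eq. (1). One more plateau appears each time $\kappa'$ passes a positive integer, until all generations are separated.

**Power-law spectrum.** Here the two bounds of Theorem 3 have the same order.

**Corollary 3.** *In the setting of Theorem 3, let $\gamma_j=j^{-\alpha}$ with $\alpha>1/2$. If $\kappa\le1$, then $\tau_j=\kappa j^\alpha$. If $\kappa\ge1$, then*

$$
\kappa+j^\alpha-1\ \le\ \tau_j\ \le\ \kappa+\frac{j^\alpha}{1-(2/3)^\alpha}.
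$$

*In the second case, for each $1\le s\le(p/2)^\alpha-1$, with high probability*

$$
\mathcal E\big((\kappa+s)L\big)=\Theta\big(s^{-(2\alpha-1)/\alpha}\big),
$$

*with constants depending only on $\alpha$.*

At the same time the NQF predicts a loss of order $(1+s/\kappa)^{-(2\alpha-1)/\alpha}$. It has the correct exponent, but its clock is too slow by a factor of order $\kappa$. In the full module, a smaller initialization postpones the start of the power law without stretching it.

## 6 Related Works

**Incremental learning in quadratic models.** Mode-by-mode learning is well understood for linear networks and matrix factorization [5–8]. The work [1] derives these models as a common normal form and suggests that higher terms cause plateaus that the normal form misses. We use its closed-form isotropic solution in Lemma 2.

**Smooth nonlinear networks.** Zhang, Saxe and Latham [3] note that tanh networks lack invariant low-rank manifolds, so that their later dynamics need not be saddle-to-saddle. Theorem 2 identifies the dynamics that takes its place for small labels. Rawal and DeWeese [4] control the first escape through an approximate conservation law for layer imbalance. Gerbelot and Mourrat [9] treat the constant and linear components of a single-index target, and the onset of its quadratic component. Refinetti and Goldt [10] describe sequential learning of principal components in nonlinear autoencoders. The stages in [9] come from the polynomial degrees in the target, and those in [10] from gaps in the spectrum. Ours occur for a linear target with equal eigenvalues. Entrywise powers of a rank-one spike also appear in the feature matrix after one large gradient step [11].

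**Tools.** Indefinite quadratic forms are a standard way to construct invariant cones [12]. The use of noise to avoid unstable sets is in the spirit of [13]. The count of monomials in the proof of Theorem 3 is the elementary case of linear Cauchy–Davenport inequalities [14].

## 7 Discussion

Small labels make the NQF an accurate approximation of the loss along the entire trajectory. They do not make it an accurate approximation of the trajectory. The spectrum still fixes how much each mode lowers the loss. At sufficiently small initialization, however, the timing is set by products of the features already learned. The resulting staircases have their own universality: under our assumptions they depend on the remainder only through its degree.

**Limitations.**

1. **Isotropy.** Only Theorem 1 is proved for general data.
2. **Noise.** We do not prove the staircase for generic data at $\nu=0$. Corollary 1 also restricts the noise to a subspace.
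3. **Width.** Theorem 2 needs only $d\ge p$, but our bound on $d_0$ in Theorem 3 is very large.
4. **General spectra.** For power laws with $\kappa>1$, we determine the delays $\tau_j-\tau_1$ only up to a constant factor.
5. **Asymptotics.** The results concern $\delta\to0$ at fixed dimension. We report no experiments.

**Outlook.** The exact ignition times for an arbitrary spectrum remain open. It would be interesting to know whether the generations leave a log-periodic modulation on a pure power law.

## Appendix A: Theory

### A.1 Proof of Theorem 1

Let $\mathcal V_n'\subset\mathcal V_n$ be spanned by the products with at least two factors. Taylor's theorem gives

$$
F_i=\sum_{l=1}^n\delta^lQ_l(w_i)+O(\delta^{n+1}|w_i|),
$$

where $Q_l$ is a homogeneous polynomial map of degree $1+l(q-1)\le q^l$. Its coefficients depend on time, are bounded, and are the same for all neurons.

In term $l$, replace the rows of $W$ by their projections onto $\mathcal V_{n-l}$. This changes the term by at most $C\delta^lD_{n-l}$ and places its rows in $\mathcal V_n'$. Hence, for $n\ge0$,

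$$
\mathrm{dist}(F,\mathcal V_n')\le C\sum_{l=1}^{n+1}\delta^lD_{n-l}. \tag{A1}
$$

Projection of rows commutes with left multiplication by $S$. Therefore, almost everywhere,

$$
\dot D_n\le\lambda_{\max}(S)D_n+C\sum_{l=1}^{n+1}\delta^lD_{n-l},\qquad \dot D_{-1}\le(\lambda_{\max}(S)+C\delta)D_{-1}.
$$

Since $\delta^l\omega_{n-l}\le\delta^{1-b}\omega_n$ for $l\ge1$, Grönwall's inequality applied to $\max_nD_n/\omega_n$ proves the theorem. ∎

### A.2 Proof of Proposition 1

For $\mu=(x,c)$ we have $\phi_\mu(w)=|\mathcal X|^{-1/2}(e_c^\top w)\,\psi(w^\top x)$. Thus $A_\mu=|\mathcal X|^{-1/2}\mathrm{Sym}(e_cx^\top)$, and

$$
\sum_\mu\mathrm{Tr}[A_\mu X]A_\mu=|\mathcal X|^{-1}\sum_x\mathrm{Sym}(Xxx^\top)=X.
$$

The labels are $y_\mu=\mathrm{Tr}[A_\mu Y]$, so the target is $Y$.

The form $T_\mu$ is a fixed nonzero multiple of $(e_c^\top w)(w^\top x)^q$. By linear independence, we can prescribe $\sum_x\xi_{x,c}\,x$ and the symmetric tensor $\sum_x\xi_{x,c}\,x^{\otimes q}$ freely for each $c$. Every form of degree $q+1$ is a sum of coordinates times forms of degree $q$. This gives Assumption 2. ∎

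### A.3 Basic Estimates

We first fix a small $\theta>0$, then take $\nu$ small, and finally let $\delta\to0$. All times are $O(L)$. Constants $C$ and $c$ are independent of $\theta$, $\nu$ and $\delta$, and subscripts indicate further dependence. We write $\sigma_j=\sqrt{z_j}$ for the singular values of $W$.

We use the following standard fact. The ordered eigenvalues of a piecewise smooth symmetric matrix $X(t)$ are locally Lipschitz, and for almost every $t$ each has derivative $v^\top\dot Xv$ for a corresponding unit eigenvector $v$.

While $W$ is bounded, Assumption 1 gives

$$
S=Y-M+E,\qquad E=\nu\sum_\mu\xi_\mu A_\mu+O(\delta),\qquad\|E\|\le2\nu,\qquad\|F\|\le C\delta.
$$

The proofs of Lemmas 1–3 remain valid if an extra force of size $o(\delta)$ is included in $F$. They also allow the noise to be confined to any subspace on which the map of Assumption 2 is still onto.

**Lemma 1.**

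*(a) At all times $M\preceq Y+C\nu I$, and Eq. (3) holds.*

*(b) There is a constant $K\ge1$ such that $\sigma_j(s)\ge K\delta$ implies $\sigma_j(t)\ge\min\{c,\ e^{\gamma_p(t-s)/4}\sigma_j(s)\}$ for $t\ge s$.*

*(c) Let $\gamma$ be at distance at least $\theta$ from the spectrum of $Y$, and let $J=\mathrm{sign}(Y-\gamma I)$. Any ordered eigenvalue $\beta$ of $W^\top JW$ satisfies $\dot\beta\ge2\gamma\beta-\|F\|^2/\theta$ whenever $\beta\le\theta/4$.*

*(d) If $k<p$ and $\tau_i\le\tau$ for all $i\le k$, then with high probability $\lambda_{\max}(S)\le\gamma_{k+1}+\theta$ after time $(\tau+\theta)L$.*

*Proof.* (a) Let $\omega=\lambda_{\max}(M-Y)$, with unit eigenvector $u$. Initially $\omega<0$. When $0\le\omega\le1$, the weights are bounded and

$$
\dot\omega=-2\omega\,u^\top Mu+O(\nu)\le-2\gamma_p\omega+C\nu.
$$

Hence $\omega\le C\nu$. The lower bound in (3) is the Hoffman–Wielandt inequality. The upper bound follows from $\mathrm{Tr}[M(Y-M)]\ge-C\nu$.

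(b) We have $\dot\sigma_j\ge(\gamma_p-2\nu-\sigma_j^2)\sigma_j-C\delta$. For large $K$, this is at least $\gamma_p\sigma_j/4$ when $K\delta\le\sigma_j\le\sqrt{\gamma_p}/2$.

(c) Let $v$ be the unit eigenvector and put $x=Wv$. Since $JY\succeq\gamma J+\theta I$,

$$
\tfrac12\dot\beta=x^\top J(Y+E)x-\beta|x|^2+x^\top JFv\ \ge\ \gamma\beta+\tfrac\theta2|x|^2-|x|\,\|F\|.
$$

Minimizing over $|x|$ gives the claim.

(d) Suppose first that $0\preceq M\preceq Y$ and $z_i=\gamma_i$ for $i\le k$, with orthonormal eigenvectors $u_i$. Each $u_i^\top Yu_i$ is at least $\gamma_i$, while their sum is at most $\sum_{i\le k}\gamma_i$. Thus $(Y-M)u_i=0$. On the orthogonal complement of these vectors, $Y-M\preceq Y\preceq\gamma_{k+1}I$. By compactness, the bound on $Y-M$ holds up to $\theta/2$ when the hypotheses hold up to a sufficiently small error. Now use (a) and Definition 2. ∎

### A.4 Growth of a Seed

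**Lemma 2.** *If $0<b<1$ and with high probability $\sigma_j(\tau L)\ge\delta^b$, then $\tau_j\le\tau+b/\gamma_j$.*

*Proof.* By Lemma 1(b), the bound $\sigma_j\ge\delta^b$ persists. Take $\gamma=\gamma_j-\theta$ in Lemma 1(c). Let $\beta$ be the $j$-th largest eigenvalue of $W^\top JW$. Let $\mathcal P$ be the positive eigenspace of $J$, which has dimension at least $j$.

*Step 1: alignment.* Fix a redraw time $s$, and let $\mathcal U$ be spanned by the first $j$ left singular vectors of $W(s)$. Let $\dot\Psi=(Y+E)\Psi$ and $\dot B=-BW^\top W$, with both matrices equal to the identity at time $s$. For fixed $h$, variation of constants gives

$$
W(s+h)=\Psi\,W(s)\,B+O_h(\delta).
$$

The matrices $\Psi$, $B$ and their inverses are bounded by $C_h$. Since $\delta^b\gg\delta$, we obtain $\beta(s+h)\ge c_h\delta^{2b}$ whenever

$$
x^\top Jx\ge\tfrac12|x|^2\quad\text{for all }x\in\Psi\mathcal U. \tag{A2}
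$$

We claim that, for a suitable multiple $h$ of $\nu$, the event (A2) has conditional probability at least some $p_*>0$ independent of $\mathcal U$ and $\delta$.

Up to $O(\delta)$, one noise interval acts by $\exp(\nu Y+\nu^2\sum_\mu\xi_\mu A_\mu)$. As $\xi$ ranges over the whole noise space, this matrix ranges over all positive definite matrices. One of them maps $\mathcal U$ to a subspace that meets $\mathcal P^\perp$ trivially. To see this, choose a $j$-dimensional subspace meeting both $\mathcal P^\perp$ and $\mathcal U^\perp$ trivially, and add a small multiple of $I$ to its orthogonal projector.

This transversality is the nonvanishing of a Gram determinant that is analytic in $\xi$. It therefore holds for some $\xi$ in the unit ball. The same $\xi$ works on a compact neighborhood of $\mathcal U$, and finitely many such neighborhoods cover the Grassmannian. Follow this interval by zero noise. The flow $e^{tY}$ then brings the subspace into the cone $x^\top Jx\ge\frac23|x|^2$ within a uniform time $h$. By continuity, (A2) holds for all noise sequences within a fixed distance of this one. This proves the claim.

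There are about $\theta L/h$ successive trials before time $(\tau+\theta)L$. With high probability one of them succeeds.

*Step 2: growth.* After a success, Lemma 1(c) shows that $\beta-C_\theta\delta^2$ grows at rate at least $2\gamma$ until $\beta=\theta/4$. Hence $\beta\ge\theta/4$ from time $(\tau+\theta+b/\gamma)L+O_{\theta,\nu}(1)$ onward.

*Step 3: saturation.* Start the noiseless NQF from a bounded $W$ with $\beta\ge\theta/4$. Its equation $\dot M=YM+MY-2M^2$ has the solution [1, Theorem 7]

$$
M(t)=e^{tY}W\left[I+W^\top Y^{-1}(e^{2tY}-I)W\right]^{-1}W^\top e^{tY}.
$$

Let $v$ range over the unit vectors in the span of the top $j$ eigenvectors of $W^\top JW$, and put $x=e^{tY}Wv$. The min–max principle gives

$$
z_j(t)\ge\min_v\frac{|x|^2}{1+x^\top Y^{-1}x}.
$$

The component of $Wv$ in $\mathcal P$ has norm at least $\sqrt\theta/2$. So, uniformly in $W$ and $v$, we have $|x|\to\infty$ and $x/|x|$ approaches $\mathcal P$, where $Y^{-1}\preceq\gamma_j^{-1}I$. Thus $z_j(h')\ge\gamma_j-\theta/2$ at a time $h'$ that depends only on $\theta$.

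Over a time $h'$, the true flow differs from this one by at most $C_\theta\nu$. Applying this on each interval $[t-h',t]$ after Step 2 gives $z_j(t)\ge\gamma_j-\theta$. Lemma 1(a) gives the matching upper bound. Since $\theta$ is arbitrary, the lemma follows. ∎

### A.5 Creation of Seeds

Let $\widehat W$ be the matrix with columns $(w_i,\ w_i^{\otimes q})$. Its row space is spanned by the rows of $W$ and their $q$-fold entrywise products. The next lemma says that $W$ acquires the rank of $\widehat W$.

**Lemma 3.** *Let $j\le p$ and $c_0>0$. Suppose that for every small $\theta$, with high probability $\sigma_j(\widehat W)\ge c_0$ throughout $[(\tau+\theta)L,(\tau+2\theta)L]$. Then $\tau_j\le\tau+1/\gamma_j$.*

*Proof.* Split the window into $j$ equal parts and put $b=1-\gamma_p\theta/(8j)$. We show by induction on $k\le j$ that, with high probability, $\sigma_k\ge\delta^b$ from the end of part $k$ onward. Lemma 2 then gives the result.

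For $k=1$, the hypothesis bounds $\sigma_1$ below by a constant. For $k\ge2$, Lemma 1(b) shows that it suffices to reach $\sigma_k\ge K\delta$ during the first half of part $k$. By repeated trials, this follows from the next claim.

*Claim.* There are $h$ and $p_*>0$, independent of $\delta$, with the following property. Suppose that at a redraw time, which we call $0$, the state $W_0$ satisfies

$$
\sigma_{k-1}\ge\delta^b,\qquad\sigma_k<K\delta,\qquad\sigma_k(\widehat W_0)\ge c_0.
$$

Then $\sigma_k(h)\ge K\delta$ with conditional probability at least $p_*$.

*Step 1: a label direction that the NQF does not see.* Let $u$ be the $k$-th left singular vector of $W_0$. By the min–max principle, some unit vector $v$ orthogonal to the first $k-1$ right singular vectors has $|\widehat W_0v|\ge c_0$. Since $|W_0v|<K\delta$, the symmetric tensor $Z=\sum_iv_iw_i^{\otimes q}$ has norm at least $c_0/2$.

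The symmetrization of $u\otimes Z$ represents a product of two nonzero polynomials. By compactness, its norm is bounded below. Identify forms with symmetric tensors. Assumption 2 then provides $\eta$ in the unit ball with

$$
\sum_\mu\eta_\mu A_\mu=0,\qquad\Big\langle\sum_\mu\eta_\mu T_\mu,\ u\otimes Z\Big\rangle\ge c.
$$

*Step 2: one of two signs creates a seed.* Let $\Phi_t$ be the propagator of $S$. Then

$$
W(h)=\Phi_h(W_0+\delta R),\qquad R=\delta^{-1}\int_0^h\Phi_t^{-1}F\,dt.
$$

For fixed $h$ we have $R=R^0(\xi)+o(1)$, uniformly in the state and the noise, where

$$
R^0(\xi)=\frac12\int_0^h(\Phi^0_t)^{-1}\sum_\mu\Delta^0_\mu\,\nabla T_\mu(W^0(t))\,dt.
$$

The superscript refers to the NQF flow from $W_0$ with the same noise, and $\nabla T_\mu$ acts on each column. The map $R^0$ is bounded and Lipschitz in the noise sequence, with constants $C_h$.

Let $\xi^\pm$ equal $\pm\eta$ on $[0,\nu)$ and zero afterwards. These two sequences give the same $W^0$ and $\Phi^0$. Since $\Phi^0_t=I+O(\nu)$ on $[0,\nu]$,

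$$
u^\top\big(R^0(\xi^+)-R^0(\xi^-)\big)v=(q+1)\nu^2\Big(\Big\langle\sum_\mu\eta_\mu T_\mu,\ u\otimes Z\Big\rangle+O(\nu)\Big)\ge6c_\nu,
$$

where $c_\nu>0$ does not depend on $h$. For one of the signs, $|u^\top(W_0/\delta+R^0)v|\ge3c_\nu$.

Choose a multiple $h$ of $\nu$ with $c_\nu e^{\gamma_ph/2}\ge K$. With probability at least some $p_*>0$, the noise is close enough to the favorable sequence that $|u^\top(W_0/\delta+R)v|\ge2c_\nu$.

On this event, compress $W_0/\delta+R$ to the first $k-1$ singular vectors of $W_0$, together with $u$ on the left and $v$ on the right. The upper left block has least singular value at least $\delta^{b-1}-C_h$, which tends to infinity. The off-diagonal blocks are bounded, and the last entry has size at least $2c_\nu$. Block inversion gives

$$
\sigma_k(W_0+\delta R)\ge c_\nu\delta.
$$

*Step 3: amplification.* The matrix $\widetilde W(t)=\Phi_t(W_0+\delta R)$ solves $\dot{\widetilde W}=S\widetilde W$. It stays within $O_h(\delta)$ of $W(t)$ and equals it at time $h$. Its $k$-th singular value $\widetilde\sigma$ is $O_h(\delta)$. For a corresponding left singular vector $x$, we therefore have $|W^\top x|=O_h(\delta)$ and

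$$
\frac{d}{dt}\ln\widetilde\sigma=x^\top Sx\ge\gamma_p-2\nu-|W^\top x|^2\ge\gamma_p/2.
$$

Hence $\sigma_k(h)\ge c_\nu e^{\gamma_ph/2}\delta\ge K\delta$. This proves the claim and the lemma. ∎

### A.6 The First Mode

Set $\Lambda=\gamma_1+3\nu$ and $t_0=(\kappa-\theta)L/\Lambda$. Since $\lambda_{\max}(S)\le\gamma_1+2\nu$ and $\|F\|\le C\delta\|W\|$,

$$
\|W(t)\|_F\le C\delta^\kappa e^{\Lambda t}=C\delta^\theta e^{-\Lambda(t_0-t)}. \tag{A3}
$$

**Lemma 4.** *Suppose that the first row of $G$ is nonzero. Then $\tau_1=\kappa/\gamma_1$, and the normalized first row $a$ of $W(t_0)$ is within $C\nu$ of the normalized first row of $G$. For $\mathcal V_0=\mathbb Ra$, each fixed $n\ge0$ and $t\ge t_0$,*

$$
D_n(t)\le\delta^{\min\{\kappa',\,n+1\}-C_n\theta}\exp\int_{t_0}^t\lambda_{\max}(S). \tag{A4}
$$

*Proof.* Eq. (A3) gives $\tau_1\ge\kappa/\gamma_1$. It also gives $\|S-Y\|\le3\nu$ on $[0,t_0]$.

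Solve $\dot u=-Su$ backward from $u(t_0)=e_1$. Every solution of this adjoint equation satisfies

$$
\frac d{dt}(W^\top u)=F^\top u. \tag{A5}
$$

In reversed time, the ratio $r=|u-u_1e_1|/u_1$ obeys $r'\le-(\gamma_1-\gamma_2)r+3\nu(1+r)^2$. Hence $r\le C\nu$ and $u_1(0)=e^{(\gamma_1+O(\nu))t_0}$. By (A5),

$$
W(t_0)^\top e_1=\delta^\kappa G^\top u(0)+\int_0^{t_0}F^\top u\,dt.
$$

The first term has norm $\delta^{\theta+O(\nu)}$. The integral is at most $CL\delta^{1+\theta}$, by (A3) and $|u(t)|\le e^{\Lambda(t_0-t)}$. This proves the statement about $a$ and shows that $\sigma_1(t_0)\ge\delta^{2\theta}$. Lemmas 1(b) and 2 give $\tau_1\le\kappa/\gamma_1$.

For (A4), put $\gamma=\gamma_2+\theta$ and $J=\mathrm{diag}(1,-1,\dots,-1)$. Let $X$ be $W$ with its rows projected onto $\mathcal V_n^\perp$, and let $\varphi=\mathrm{Tr}[X^\top JX]$. On $[0,t_0]$, the inequality $JY\succeq\gamma J+\theta I$ and (A1) give

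$$
\dot\varphi\ge2\gamma\varphi+\theta D_n^2-C_\theta\sum_{l=1}^{n+1}\delta^{2l}D_{n-l}^2.
$$

The first row of $X(t_0)$ vanishes by the choice of $a$, so $\varphi(t_0)=-D_n(t_0)^2$. Set $I_n=\int_0^{t_0}e^{-2\gamma t}D_n^2\,dt$. Integration yields

$$
e^{-2\gamma t_0}D_n(t_0)^2+\theta I_n\le C\delta^{2\kappa}+C_\theta\sum_{l=1}^{n+1}\delta^{2l}I_{n-l}.
$$

By (A3), $I_{-1}\le Ce^{-2\gamma t_0}$. Induction on $n$ bounds the right side by $C_\theta(\delta^{2\kappa}+\delta^{2n+2}e^{-2\gamma t_0})$. Therefore

$$
D_n(t_0)\le C_\theta\big(\delta^{\kappa'-C\theta}+\delta^{n+1}\big).
$$

Theorem 1, started at $t_0$ with $b=1-\theta$, gives (A4). ∎

### A.7 Proof of Theorem 2

Let $\tau^{(n)}=\kappa/\gamma_1+\sum_{l=1}^n1/\zeta_l$. Lemma 4 handles generation $0$. Suppose that generations $0,\dots,n$ ignite at the stated times, that $r_n<p$, and that $n+1\le\kappa'$.

By Lemma 1(d), $\lambda_{\max}(S)\le\zeta_{l+1}+\theta$ after time $(\tau^{(l)}+\theta)L$, for each $l\le n$. Each completed plateau thus contributes at most $(1+C\theta)L$ to the integral in (A4). For $\tau^{(n)}\le\tau\le\tau^{(n+1)}$ we obtain

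$$
D_n(t)\le\delta^{\,1-\zeta_{n+1}(\tau-\tau^{(n)})-C\theta}\qquad\text{for }t_0\le t\le\tau L.
$$

Since $\dim\mathcal V_n\le r_n$, we have $\sigma_j\le D_n$ for $j>r_n$. Together with (A3), this gives $\tau_j\ge\tau^{(n+1)}$ for these modes. On the plateau, $D_n\to0$ while $z_{r_n}\ge\gamma_p/2$. This proves the statement about the row space.

For the upper bound, consider the pairs $(a',W')$ with the following properties:

- $a'$ lies in a fixed small closed neighborhood of the normalized first row of $G$;
- the rows of $W'$ lie in the space $\mathcal V_n$ generated by $a'$;
- $\|W'\|\le C$ and $\sigma_{r_n}(W')\ge c$.

These pairs form a compact set. For each of them, the rows of $W'$ span $\mathcal V_n$, so the rows of $\widehat{W'}$ span $\mathcal V_{n+1}$. The entries of $a'$ have distinct nonzero absolute values. By the Vandermonde determinant, $\dim\mathcal V_{n+1}=\min\{d,r_{n+1}\}$.

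It follows that $\sigma_j(\widehat W)\ge c_0$ on the plateau, for every $j\le\min\{p,r_{n+1}\}$ and a constant $c_0>0$. Lemma 3 gives $\tau_j\le\tau^{(n)}+1/\zeta_{n+1}$ for the modes of generation $n+1$. This completes the induction. ∎

### A.8 Proof of Corollary 1

Write $V=W+Q$ and $U=W-Q$. Up to a constant, the rescaled loss at $\delta=0$ is $\frac12\|Y+\nu X-VU^\top\|_F^2$, where $X=\sum_\mu\xi_\mu A_\mu$. It is even in $Q$, because $Y+\nu X$ is symmetric. Hence $W$ obeys the flow of the tied network with an extra force $O(\|Q\|^2+\delta\|Q\|)$.

This force is $o(\delta)$ while $\|Q\|\le\delta^{2/3}$. The proof of Proposition 1 shows that the map of Assumption 2 is still onto on the restricted noise space. So Lemmas 1–3 apply to $W$ as long as this bound on $Q$ holds.

The stacked weights satisfy an equation of the form (2), with linear part

$$
\widetilde S\begin{pmatrix}W\\Q\end{pmatrix},\qquad\widetilde S=\begin{pmatrix}H_s&-H_a\\H_a&-H_s\end{pmatrix},
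$$

where

$$
H_s=Y+\nu X-WW^\top+QQ^\top+O(\delta),\qquad H_a=WQ^\top-QW^\top+O(\delta).
$$

Lemma 1(a) gives $H_s\succeq-C\nu I$. Moreover,

$$
\big\langle Q,(WQ^\top-QW^\top)W\big\rangle=-\tfrac12\|WQ^\top-QW^\top\|_F^2\le0.
$$

Thus $\frac d{dt}\|Q\|_F\le C\nu\|Q\|_F+C\delta$. Since $\kappa\ge1$, we get $\|Q\|_F\le C(1+t)\delta e^{C\nu t}$. For small $\nu$ this stays below $\delta^{2/3}$ on any fixed horizon $t=O(L)$, which closes the bootstrap.

Theorem 1 applies to the stacked weights, and so does the proof of Lemma 4. Besides Lemmas 1 and 2, that proof needs two properties of the linear part. Its top eigenvalue must be at most $\gamma_1+2\nu$. Before time $t_0$, it must be within $3\nu$ of a diagonal matrix whose first entry is $\gamma_1$ and whose other entries are at most $\gamma_2$. Both hold here, with the matrix $\mathrm{diag}(Y,-Y)$.

Finally, $\lambda_{\max}(\widetilde S)\le\max\{\lambda_{\max}(H_s),C\nu\}+o(1)$, so the bound of Lemma 1(d) holds for $\widetilde S$. The argument of A.7 now applies to $W$. ∎

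### A.9 Proof of Theorem 3

The value of $\tau_1$ is given by Lemma 4.

**Lower bound.** Use Lemma 1(c) with $\gamma=\gamma_j+\theta$, and let $\beta$ be the smallest eigenvalue. The matrix $J$ has at most $j-1$ positive eigenvalues. The vectors $v$ for which $Wv$ has no component in their eigenspace form a subspace of codimension at most $j-1$. On it, $|Wv|^2\le-\beta|v|^2$. Hence $0\le z_j\le-\beta$.

By (A3), $\|F(t)\|\le C\delta\min\{1,e^{\Lambda(t-t_0)}\}$. Integrating Lemma 1(c) gives

$$
z_j(t)\le e^{2\gamma t}\Big(C\delta^{2\kappa}+\frac1\theta\int_0^te^{-2\gamma s}\|F\|^2ds\Big)\le C_\theta\big(\delta^{2\kappa}e^{2\gamma t}+\delta^2e^{2\gamma(t-t_0)}\big). \tag{A6}
$$

This proves the lower bound.

**Polynomial structure.** Let $\bar\tau=\tau_1+p/\gamma_p$. Fix an integer $N\ge2p\gamma_1/\gamma_p+3$, and set $d_0=\binom{p+q^{N+1}}{p}$. For $d\ge d_0$ and almost every $G$, a polynomial on $\mathbb R^p$ of degree at most $q^{N+1}$ is determined by its values at the columns of $G$.

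Now let $\mathcal V_0$ be the row space of $G$. We can then identify $\mathcal V_{N+1}$ with a space of polynomials without constant term. Theorem 1 with $\chi=0$ and $b=1/2$ gives $D_n\le C\delta^{\kappa+(n+1)/2}e^{\Lambda t}$. By (A1) and the choice of $N$,

$$
D_N(t)+\mathrm{dist}(F(t),\mathcal V_N')\le\delta\,e^{-\Lambda(\bar\tau L-t)}\qquad\text{for }t\le\bar\tau L. \tag{A7}
$$

**Seeding by the parent.** Let $k=\pi(j)$, and suppose that $\tau_k\le\tau<\bar\tau$. Shortly after time $\tau L$, Eq. (A7) places $W$ within $\delta$ of the compact set of matrices $W'$ with rows in $\mathcal V_N$, $\|W'\|\le C$ and $\sigma_k(W')\ge c$.

Fix a monomial order. The row space of such a $W'$ contains $k$ polynomials with distinct lowest monomials $1<m_1<\dots<m_k$. Passing from $m_1^q$ to $m_k^q$ by raising one factor at a time gives $q(k-1)+1$ products with distinct lowest monomials. All of these monomials exceed $m_1$. Hence

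$$
\mathrm{rank}\,\widehat{W'}\ge q(k-1)+2\ge j.
$$

Compactness and Lemma 3 give $\tau_j\le\tau+1/\gamma_j$. Induction on $j$ yields the second upper bound of the theorem. All times obtained in this way are at most $\tau_1+(p-1)/\gamma_p<\bar\tau$. The sum has $g(j)$ terms because $r_{n+1}=q(r_n-1)+2$.

**Survival of the initial seeds.** It remains to prove $\tau_j\le\kappa/\gamma_j$. By the previous step we may assume $\kappa/\gamma_j<\bar\tau$. Put $\gamma=\gamma_j-\theta$ and $t_1=\kappa L/\gamma\le\bar\tau L$. By Lemma 2 it suffices to show that $\sigma_j(t_1)\ge\delta^\theta$.

Suppose not. Counting dimensions gives a unit vector $u(t_1)\in\mathrm{span}(e_1,\dots,e_j)$ with $|W(t_1)^\top u(t_1)|\le\delta^\theta$. Solve $\dot u=-Su$ backward.

As long as $|W^\top u|\le2\delta^\theta|u|$, we have $u^\top Su\ge0$, so $|u|$ increases in reversed time. Eq. (A5) then improves the bound to $|W^\top u|\le(\delta^\theta+CL\delta)|u|$. The bound therefore holds on all of $[0,t_1]$, and it implies $|(S-Y)u|\le3\nu|u|$.

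With $J=\mathrm{sign}(Y-\gamma I)$, we obtain

$$
-\frac d{dt}\,u^\top Ju=2u^\top JSu\ge2\gamma\,u^\top Ju.
$$

Since $u^\top Ju=1$ at time $t_1$, it follows that $|u(0)|\ge e^{\gamma t_1}=\delta^{-\kappa}$.

The matrix $G$ has rank $p$, and $\mathcal V_0\cap\mathcal V_N'=0$. So there is a fixed matrix $B\in\mathbb R^{d\times p}$ with $GB=I$ whose columns are orthogonal to $\mathcal V_N'$. By (A5),

$$
B^\top W(t_1)^\top u(t_1)=\delta^\kappa u(0)+\int_0^{t_1}(FB)^\top u\,dt.
$$

The left side is $O(\delta^\theta)$. The integral is $O(\delta L)$, by (A7) and $|u(t)|\le e^{\Lambda(t_1-t)}$. The remaining term has norm at least one, a contradiction. ∎

### A.10 Proofs of Corollaries 2 and 3

For the flat spectrum, $\kappa/\gamma_2=\tau_1+\kappa'/\gamma_2$. Theorem 3 thus gives the upper bound in Corollary 2. The lower bound for $j\ge2$ follows from (A4) with $n=g(j)-1$, together with Lemma 1(d) for $k=1$.

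For the power law, the bounds on $\tau_j$ follow from Theorem 3 and $\pi(j)\le2j/3$. Put $C_\alpha=(1-(2/3)^\alpha)^{-1}$. At time $(\kappa+s)L$, the modes with $j^\alpha>s+1$ have not ignited, and those with $C_\alpha j^\alpha<s$ have. By (3), up to an arbitrarily small error,

$$
\sum_{(s+1)^{1/\alpha}<j\le p}j^{-2\alpha}\ \le\ \mathcal E\ \le\sum_{j\ge(s/C_\alpha)^{1/\alpha}}j^{-2\alpha}.
$$

For $1\le s\le(p/2)^\alpha-1$, both sums are of order $s^{-(2\alpha-1)/\alpha}$, with constants depending only on $\alpha$. ∎
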